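\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{assumption}{H\!\!}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lb}{\overline{\mathcal{L}}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{On the Exponential Advantage of\\ Incremental Expectation Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The incremental EM method (iEM) of Neal and Hinton was designed to be faster than batch EM, yet the known global bounds give the two methods the same number of passes over the data. For Gaussian mixtures with known variance, these bounds also grow polynomially with the radius $R$ of the data. We prove that unmodified iEM with uniform sampling does exponentially better. For any fixed number of components, it reaches an $\epsilon$-stationary point in a number of iterations polynomial in the sample size $n$, $\log R$ and $1/\epsilon$. This holds in every dimension, for every data set and from every initialization. For two components the bound is $n^{O(1)}/\epsilon$ and does not depend on the data at all. Batch EM has no such guarantee: on the same two-component model it can need $2^{\Omega(n)}$ iterations, and it can need $R^{2-o(1)}$ iterations where iEM needs $(\log R)^{O(1)}$.
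\end{abstract}

\section{Introduction}
Fitting a latent variable model to observations $y_1,\dots,y_n$ usually means solving a non-convex problem
\begin{equation}\label{eq:erm}
\min_{\theta}\ \Lb(\theta):=\mathrm{Pen}(\theta)-\frac1n\sum_{i=1}^n\log g(y_i;\theta),
\end{equation}
where $g$ is the likelihood of one observation and $\mathrm{Pen}$ is a penalty. The batch EM method (bEM) \cite{dlr} recomputes the conditional laws of all $n$ latent variables before each update of $\theta$. The incremental method (iEM) \cite{nh} recomputes only one of them. It is often observed to be faster \cite{nh,tmh}, and one would like to know whether this advantage can be proved.

Karimi, Wai, Moulines and Lavielle \cite{kwml} gave the first global non-asymptotic analysis of iEM. They showed that ${\cal O}(n\mathrm{L}_e\Delta/\epsilon)$ iterations give $\EE\|\nabla\Lb\|^2\le\epsilon$, where $\Delta$ is the initial optimality gap and $\mathrm{L}_e$ is a smoothness constant. Measured in passes over the data, this is no better than the bound for bEM. Their running example is the mixture of $M$ Gaussians with unit variance. In that model, $\Delta$ can be of order $R^2$ for data of radius $R$, so the bound is exponential in the number of digits of the data. It says nothing in the limit $R\to\infty$, in which EM becomes $k$-means.

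This paper studies the same algorithm on the same model and shows that iEM and bEM have very different worst cases. We prove the following.
\begin{itemize}
\item For every fixed $M$, iEM finds an $\epsilon$-stationary point in $\mathrm{poly}(n,\log R,1/\epsilon)$ iterations (Theorem~\ref{thm:main}). Nothing is assumed about the data, the dimension or the initialization. This is our main result.
\item For $M=2$, iEM needs $n^{O(1)}/\epsilon$ iterations, with absolute constants (Theorem~\ref{thm:two}). The rate $1/\epsilon$ of \cite{kwml} is kept, while $\Delta$ and $\mathrm{L}_e$ disappear.
\item To complete the comparison, we give two-component examples on which the known bound for bEM is essentially attained (Theorem~\ref{thm:batch}). On them, iEM is exponentially faster than bEM.
\end{itemize}
The exponents in our polynomials are large. The results distinguish polynomial from exponential behavior and do not predict practical running times.

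\paragraph{Prior Work}
Neal and Hinton \cite{nh} showed that iEM decreases a free energy, a fact that we use throughout. Asymptotic convergence was studied in \cite{gb}. The variance reduced methods of \cite{chen,kwml} lower the factor $n$ to $n^{2/3}$ (see also \cite{fgm}), and SPIDER-EM \cite{fmw} lowers it to $\sqrt n$. These bounds remain proportional to $\Delta$ and involve smoothness constants. Kunstner, Kumar and Schmidt \cite{kks} removed the smoothness constants for bEM: within $\Delta/\epsilon$ iterations, two consecutive complete-data distributions are $\epsilon$-close in Kullback--Leibler divergence. Much faster rates are known when the data are drawn from the model \cite{bwy,dtz,wz}. We know of no earlier global bound for iEM on arbitrary data that is sublinear in $\Delta$.

The closest work concerns $k$-means. Har-Peled and Sadri \cite{hs} analyzed a variant of Lloyd's method that reassigns one misclassified point at a time, and obtained a dimension-free bound that is polynomial in the spread of the data. We use their observation that such a move gains an amount comparable to the squared distance between the two centers. Our dependence on the scale is logarithmic, and most of our work concerns fractional moves, for which that observation fails. Moving one point at a time is not enough in itself: the Hartigan--Wong method can need exponentially many moves with two clusters, whatever their order \cite{mmrs}. Lloyd's batch method has superpolynomial lower bounds \cite{av,vat} and polynomial smoothed complexity \cite{amr}. Our example for bEM uses the nested counters of \cite{vat}, an idea also found in work on symmetric threshold networks \cite{hl}.

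\section{Incremental EM for Gaussian Mixtures}
Let $y_1,\dots,y_n\in\mathbb R^d$ be arbitrary and put $R:=\max\{2,\max_i\|y_i\|\}$. The parameter $\theta=(\omega,\mu)$ consists of positive weights summing to one and of means $\mu_1,\dots,\mu_M\in\mathbb R^d$. Up to an additive constant, \eqref{eq:erm} reads
\[
\Lb(\theta)=-\frac1n\sum_{i=1}^n\log\sum_{m=1}^M\omega_me^{-\|y_i-\mu_m\|^2/2}
+\frac1n\sum_{m=1}^M\Big(\frac\lambda2\|\mu_m\|^2-\alpha\log\omega_m\Big).
\]
This is the model of \cite[Section 2.1]{kwml} with vector observations. The penalty coefficients there correspond to $\lambda/n$ and $\alpha/n$. Gradients are taken with respect to $(\omega_1,\dots,\omega_{M-1},\mu)$. We make one assumption.
\begin{assumption}\label{H}
$2\le M\le n$ and $1\le\lambda,\alpha\le n$.
\end{assumption}

Both methods store responsibilities $r=(r_1,\dots,r_n)$, where each $r_i$ is a probability vector on $\{1,\dots,M\}$. The \textsf{E-step} for observation $i$ replaces $r_i$ by the probability vector $p_i(\theta)$ with $p_{im}(\theta)\propto\omega_me^{-\|y_i-\mu_m\|^2/2}$. The \textsf{M-step} returns the parameter $\tb(r)$ given by
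\begin{equation}\label{eq:M}
\omega_m=\frac{\alpha+\sum_ir_{im}}{n+M\alpha},\qquad \mu_m=\frac{\sum_ir_{im}y_i}{N_m},\qquad N_m:=\lambda+\sum_ir_{im}.
\end{equation}
Under H\ref{H} we have $1\le N_m\le2n$, $\omega_m\ge1/(2n)$ and $\|\mu_m\|\le R$.

The bEM method updates every $r_i$ before each \textsf{M-step}. The iEM method, with the random termination rule used in \cite{kwml}, is Algorithm~\ref{alg}. With running sums, an iteration costs ${\cal O}(Md)$ operations.

\begin{algorithm}[h]
\caption{The iEM method.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} any responsibilities $r^{(0)}$ and a horizon $K_{\max}$. Set $\theta^{(0)}=\tb(r^{(0)})$.
\FOR{$k=0,\dots,K_{\max}-1$}
\STATE Draw $i_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
\STATE Obtain $r^{(k+1)}$ from $r^{(k)}$ by replacing row $i_k$ with $p_{i_k}(\theta^{(k)})$. Set $\theta^{(k+1)}=\tb(r^{(k+1)})$.
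\ENDFOR
\STATE \textbf{Return} $\theta^{(K)}$, where $K$ is independent and uniform on $\{0,\dots,K_{\max}-1\}$.
\end{algorithmic}
\end{algorithm}

The free energy of \cite{nh} is
\begin{align*}
F(r,\theta)&:=n\Lb(\theta)+\sum_i\mathrm{KL}\big(r_i\,\|\,p_i(\theta)\big)\\
&\phantom{:}=\sum_{i,m}r_{im}\Big(\frac{\|y_i-\mu_m\|^2}2+\log\frac{r_{im}}{\omega_m}\Big)+\sum_m\Big(\frac\lambda2\|\mu_m\|^2-\alpha\log\omega_m\Big).
\end{align*}
It is minimized in $\theta$ by $\tb(r)$. Write $F(r):=F(r,\tb(r))=W(r)+U(r)$, where $W$ collects the quadratic terms and $U$ the logarithmic ones. Then $|U|\le(n+M\alpha)\log M\le2n^3$.

If $r^{(0)}$ comes from a full \textsf{E-step} at some $\theta_{\rm init}$, every iterate satisfies $\Lb(\theta^{(k)})\le\Lb(\theta_{\rm init})$. The approximate stationary points found below are then at least as good as the initialization.

\section{Global Convergence of the Incremental EM Method}
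We first describe a single update and then state the two convergence theorems. All proofs are in the appendix.

\subsection{A Single Update}
For a state $r$ with $(\omega,\mu)=\tb(r)$, define
\[
t_{im}:=p_{im}(\tb(r))-r_{im},\quad \ell_{im}:=\|y_i-\mu_m\|,\quad \tau_i(r):=\max_m|t_{im}|,\quad a_i(r)^2:=\sum_mt_{im}^2(1+\ell_{im}^2).
\]
Thus $\tau_i$ and $a_i$ measure the step that would be taken if $i$ were drawn. The size of the step actually taken is $a^{(k)}:=a_{i_k}(r^{(k)})$.

\begin{Lemma}\label{lem:one}
Assume H\ref{H}. Let $r'$ be obtained from $r$ by updating observation $i$, and mark its quantities with a prime.
\begin{enumerate}
\item[(a)] $\mu_m'-\mu_m=t_{im}(y_i-\mu_m)/N_m'$. In particular, $\|\mu_m'-\mu_m\|\le a_i(r)$.
\item[(b)] $F(r)-F(r')\ge a_i(r)^2/(4n)$.
\item[(c)] $\|\nabla\Lb(\tb(r))\|^2\le8n^3\max_ja_j(r)^2$.
\item[(d)] $p_{im}(\tb(r'))\propto r'_{im}\exp(\kappa_mt_{im})$, where $\ell_{im}^2/(4n)\le\kappa_m\le1+\frac32\ell_{im}^2$.
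\end{enumerate}
\end{Lemma}

Parts (b) and (c) give the usual bound proportional to $\Delta/\epsilon$. The improvement comes from (d), which says that an update reinforces itself. A component that receives mass from $y_i$ moves toward $y_i$, and would receive more if $i$ were drawn again. When $y_i$ is far from all the means, this amplification is enormous. Under uniform sampling, the repeated draw has probability $1/n$.

\subsection{Any Fixed Number of Components}
\begin{Theorem}\label{thm:main}
For every $M\ge2$ there is a constant $C_M$ such that the following holds with $c_M=9M\cdot23^M$. Assume H\ref{H}. For every dimension, data set, initialization and $\epsilon\in(0,1)$, Algorithm~\ref{alg} satisfies
\[
\PP\big(\|\nabla\Lb(\theta^{(K)})\|^2>\epsilon\big)\le\epsilon
\qquad\text{whenever}\qquad K_{\max}\ge\Big(\frac{C_M\,n\log R}{\epsilon}\Big)^{c_M}.
\]
\end{Theorem}

The proof has three parts.
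\begin{enumerate}
\item In a given window of time, we group the means so that the gaps between groups are much larger than the longest step. Using (d), we show that only a few steps move a noticeable mass between groups. This is the delicate part, since a very small fraction of a distant observation can displace the means considerably.
\item The other steps increase the dispersion of the means \emph{inside} the groups by about the free energy they release. The logarithm of this dispersion has range ${\cal O}(\log nR)$. Almost all steps are therefore short compared with the size of the groups.
\item In most shorter windows, either all steps are negligible or some group splits. Groups can split at most $M-1$ times.
\end{enumerate}

\subsection{Two Components}
\begin{Theorem}\label{thm:two}
There are absolute constants $C,c$ such that the following holds. Assume H\ref{H} and $M=2$. For every dimension, data set, initialization and $K_{\max}\ge1$, Algorithm~\ref{alg} satisfies
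\[
\EE\big[\min\{1,\|\nabla\Lb(\theta^{(K)})\|^2\}\big]\le\frac{Cn^c}{K_{\max}}.
\]
\end{Theorem}
In particular, for $\epsilon\in(0,1)$, the expected number of iterates in an infinite run that are not $\epsilon$-stationary is at most $Cn^c/\epsilon$.

\section{A Worst-Case Example for the Batch Method}
\begin{Theorem}\label{thm:batch}
Let $b\ge3$ be odd, $L\ge1$, $n=4bL+2$ and $M=2$, and assume H\ref{H}. There are $n$ observations in $\mathbb R^{n/2}$ with
$(150b)^L\le R^2\le Cn^3(150b)^L$, where $C$ is absolute, and an initialization with $\Delta\le3R^2+2$, such that the bEM iterates satisfy
\[
\|\nabla\Lb(\theta^{(k)})\|^2\ge2\quad\text{and}\quad\|\mu_1^{(k+1)}-\mu_1^{(k)}\|^2\ge2\qquad\text{for all }k<b^L.
\]
\end{Theorem}

\paragraph{Comparing bEM and iEM}
With $b=3$, bEM needs $3^{(n-2)/12}$ passes to reach even a $1$-stationary point. By Theorem~\ref{thm:two}, iEM needs $n^{O(1)}/\epsilon$ iterations on the same data and from the same initialization.

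With $b=L\to\infty$, bEM needs $R^{2-o(1)}\ge\Delta^{1-o(1)}$ passes, so the linear dependence on $\Delta$ in \cite{kks} is essentially sharp. Here $n={\cal O}(\log^2R)$, and iEM needs $(\log R)^{O(1)}/\epsilon$ iterations.

The example consists of pairs $\pm y_j$. Under bEM the two members of a pair change sides together, so the midpoint of the means never moves. Under iEM they move at different times, which breaks this balance. The two methods need not approach the same stationary point.

\section{Conclusion}
For Gaussian mixtures with known variance and a fixed number of components, the original incremental EM method with uniform sampling has polynomial worst-case iteration complexity, whereas batch EM does not. The advantage comes from the self-reinforcement of single updates, which descent inequalities alone do not capture.

Several questions remain open. For $M\ge3$ we do not know whether $\log R$ can be removed, whether the rate $1/\epsilon$ can be kept, or whether the exponent must grow with $M$. The proofs use both random sampling and the penalty, so they do not cover cyclic order or the unpenalized likelihood.

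\begin{thebibliography}{99}\small
\bibitem{amr} D. Arthur, B. Manthey and H. R\"oglin. Smoothed analysis of the $k$-means method. \emph{J. ACM}, 2011.
\bibitem{av} D. Arthur and S. Vassilvitskii. How slow is the $k$-means method? \emph{SoCG}, 2006.
\bibitem{bwy} S. Balakrishnan, M. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.}, 2017.
\bibitem{chen} J. Chen, J. Zhu, Y. W. Teh and T. Zhang. Stochastic expectation maximization with variance reduction. \emph{NeurIPS}, 2018.
\bibitem{dtz} C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. \emph{COLT}, 2017.
\bibitem{dlr} A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Statist. Soc. B}, 1977.
\bibitem{fgm} G. Fort, P. Gach and E. Moulines. Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. arXiv:2012.14670.
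\bibitem{fmw} G. Fort, E. Moulines and H.-T. Wai. A stochastic path-integrated differential estimator expectation maximization algorithm. \emph{NeurIPS}, 2020.
\bibitem{gb} A. Gunawardana and W. Byrne. Convergence theorems for generalized alternating minimization procedures. \emph{JMLR}, 2005.
\bibitem{hl} A. Haken and M. Luby. Steepest descent can take exponential time for symmetric connection networks. \emph{Complex Systems}, 1988.
\bibitem{hs} S. Har-Peled and B. Sadri. How fast is the $k$-means method? \emph{Algorithmica}, 2005.
\bibitem{kwml} B. Karimi, H.-T. Wai, E. Moulines and M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. \emph{NeurIPS}, 2019.
\bibitem{kks} F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. \emph{AISTATS}, 2021.
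\bibitem{mmrs} B. Manthey, N. Morawietz, J. van Rhijn and F. Sommer. Complexity of local search for Euclidean clustering problems. \emph{ISAAC}, 2024.
\bibitem{nh} R. Neal and G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In \emph{Learning in Graphical Models}, 1998.
\bibitem{tmh} B. Thiesson, C. Meek and D. Heckerman. Accelerating EM for large databases. \emph{Machine Learning}, 2001.
\bibitem{vat} A. Vattani. $k$-means requires exponentially many iterations even in the plane. \emph{Discrete Comput. Geom.}, 2011.
\bibitem{wz} Y. Wu and H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. \emph{Math. Stat. Learn.}, 2021.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:one}}
(a) By \eqref{eq:M}, $\sum_jr_{jm}(y_j-\mu_m)=\lambda\mu_m$. Hence, for any two states $r$ and $r'$,
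\begin{equation}\label{eq:shift}
N_m'(\mu_m'-\mu_m)=\sum_j(r'_{jm}-r_{jm})(y_j-\mu_m).
\end{equation}
The claim is the case in which only row $i$ changes.

(b) Let $\theta=\tb(r)$. Pinsker's inequality gives $F(r,\theta)-F(r',\theta)=\mathrm{KL}(r_i\|r_i')\ge\frac12\sum_mt_{im}^2$. The \textsf{M-step} then gains at least $\frac12\sum_mN_m'\|\mu_m'-\mu_m\|^2\ge\sum_mt_{im}^2\ell_{im}^2/(4n)$.

(c) Differentiating $\Lb$ and using \eqref{eq:M} gives
\[
\partial_{\mu_m}\Lb=-\frac1n\sum_jt_{jm}(y_j-\mu_m),\qquad
\partial_{\omega_m}\Lb=-\frac1n\sum_j\Big(\frac{t_{jm}}{\omega_m}-\frac{t_{jM}}{\omega_M}\Big).
\]
The gradient is thus an average of $n$ vectors, the $j$th of which has squared norm at most $8n^2Ma_j(r)^2$.

(d) We have $p_{im}(\tb(r'))\propto r_{im}'e^{z_m}$ with $z_m=\frac12(\ell_{im}^2-\ell_{im}'^2)+\log(\omega_m'/\omega_m)$. By (a), $\ell'_{im}=\ell_{im}N_m/N_m'$, so
\[
\tfrac12(\ell_{im}^2-\ell_{im}'^2)=t_{im}\,\ell_{im}^2\,\frac{1+N_m/N_m'}{2N_m'}.
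\]
The last fraction lies in $[1/(4n),3/2]$. By the mean value theorem, $\log(\omega_m'/\omega_m)=t_{im}/\zeta$ for some $\zeta\ge\alpha\ge1$. \qed

\section{Proof of Theorem~\ref{thm:main}}
Set
\[
Q:=\big\lfloor(C_Mn\log R/\epsilon)^3\big\rfloor,\qquad T_0:=Q^{3M},\qquad T_j:=T_{j-1}^{23}\quad(1\le j\le M),
\]
so that $T_M\le K_{\max}$. Numerical inequalities stated without comment hold once $C_M$ is large enough in terms of $M$.

A \emph{window} is a set of consecutive steps $I=\{k_0,\dots,k_1-1\}\subseteq\{0,\dots,T_M-1\}$. A property holds \emph{throughout} $I$ if it holds at all the states $r^{(k_0)},\dots,r^{(k_1)}$.

\subsection{The good event}
Let $\Omega_0$ be the event that the following holds for every observation $i$, every $s\in\{1,2^{-1},\dots,2^{-Q}\}$ and every window $J$:
\begin{center}
if $\tau_i(r^{(k)})\ge s$ for at least $Q$ times $k\in J$, then $i_k=i$ at one of these times.
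\end{center}
Fix $i$, $s$ and the start of $J$. The condition $\tau_i(r^{(k)})\ge s$ is known before $i_k$ is drawn. So the probability that it occurs $Q$ times, with $i$ missed at each of the first $Q$ occurrences, is at most $(1-1/n)^Q$. Therefore
\begin{equation}\label{eq:good}
\PP(\Omega_0^c)\le n(Q+1)T_Me^{-Q/n}\le1/Q.
\end{equation}
We now argue deterministically on $\Omega_0$.

\subsection{Geometry of a window}
Let $\sigma(I):=\max_{k\in I}a^{(k)}$. Call $I$ \emph{active} if its length $T$ is at least $T_0$ and $\sigma(I)\ge1/Q$. For an active window put
\[
H=H(I):=T^9\sigma(I)\ge T^8 .
\]
By Lemma~\ref{lem:one}(a), each mean stays within $T\sigma(I)\le H/10$ of its initial position throughout $I$.

Join two components if their means are at distance at most $4H$ at the start of $I$. Let $\cP(I)$ be the partition of $\{1,\dots,M\}$ into the connected classes of this graph, which we call \emph{groups}. Throughout $I$, the means of a group are within $4MH$ of each other, and means of different groups are more than $3H$ apart.

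Let $b_{im}$ be the value of $\ell_{im}$ at the start of $I$, and put $\varrho_i:=\max\{H,\min_mb_{im}\}$. Observation $i$ is \emph{near} if $\min_mb_{im}\le H$, and \emph{far} otherwise. Component $m$ is \emph{remote} for $i$ if $b_{im}>3\varrho_i$.

If $m$ is remote for $i$, then throughout $I$ we have $\ell_{im}\ge\frac{29}{30}b_{im}$, while the initially closest mean is within $\frac{11}{30}b_{im}$ of $y_i$. Consequently, after the first update of $i$ in $I$,
\begin{equation}\label{eq:remote}
r_{im}\le2n\,e^{-0.4\,b_{im}^2}\le e^{-b_{im}}\qquad\text{for every remote }m.
\end{equation}

\subsection{Far observations rarely move}
\begin{Lemma}\label{lem:far}
On $\Omega_0$, let $I$ be an active window of length $T$ and let $i$ be far. Apart from the first update of $i$ in $I$, at most $Q^{3M-2}$ updates of $i$ in $I$ have $a^{(k)}>T^{-2}$.
\end{Lemma}
\begin{proof}
Call these updates \emph{large}, and let $I'$ be the part of $I$ after the first update of $i$. Write $x=r_i$ and $\varrho=\varrho_i\in[T^8,2R]$. For a step of $I'$, let $t$ be the increment of $x$ and let $\tau=\|t\|_\infty$. Both are zero if another observation is drawn.

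Throughout $I$, all $\ell_{im}$ are at least $0.9\varrho$, and the non-remote ones are at most $3.1\varrho$. Together with \eqref{eq:remote}, this shows that an update of $i$ in $I'$ satisfies
\begin{equation}\label{eq:atau}
\tau\varrho/2\le a^{(k)}\le4\sqrt M\,\tau\varrho+T^{-3}.
\end{equation}
Put $\varphi:=(M+1)T\varrho^{-3/2}$. Since $\varrho^{-1/2}\le T^{-4}$, it follows that every large step has $\tau>2Q\varphi$.

\medskip\noindent\emph{Step 1: entries that do not gain are about to be halved.}
Consider a step $x\to x'$ of $I'$ with $\tau\ge\varrho^{-3/2}$, and let $x''$ be the result of updating $i$ again immediately. We claim that every non-remote $m$ satisfies
\begin{equation}\label{eq:wta}
t_m\ge\tau/Q\qquad\text{or}\qquad x_m''\le x_m'/2.
\end{equation}
Since $\sum_mt_m=0$, some $m^*$ has $x'_{m^*}\ge t_{m^*}\ge\tau/M$. By Lemma~\ref{lem:one}(d), $\kappa_{m^*}t_{m^*}\ge\tau\varrho^2/(5nM)$. If $m$ is non-remote and $t_m<\tau/Q$, then $\kappa_mt_m\le15\tau\varrho^2/Q\le\tau\varrho^2/(10nM)$. Hence
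\[
\frac{x_m''}{x_m'}\le\frac{e^{\kappa_mt_m}}{x'_{m^*}e^{\kappa_{m^*}t_{m^*}}}
\le M\varrho^{3/2}\exp\Big(-\frac{\sqrt\varrho}{10nM}\Big)\le\frac12 .
\]

\medskip\noindent\emph{Step 2: the induction.}
For a window $J\subseteq I'$, let $\tau(J)$ be the largest $\tau$ among its steps. A nonempty set $S$ of components is \emph{dominant} in $J$ if $x_m>4\tau(J)$ throughout $J$ for all $m\in S$. We prove, by downward induction on $|S|$, that such a window has at most $Q^{3(M-|S|)+1}$ large steps.

This will imply the lemma. Indeed, by \eqref{eq:atau} the sum of $\tau$ over $I'$ is at most $2T\sigma(I)/\varrho\le2T^{-8}$. So the largest entry of $x$ at the start of $I'$ forms a dominant set of size one.

\medskip\noindent\emph{Step 3: the mass outside a dominant set decreases.}
Let $S$ be dominant in $J$. We may assume that $J$ contains a large step. Then $\tau(J)>\varrho^{-3/2}\ge2^{-Q}$, and by \eqref{eq:remote} no element of $S$ is remote.

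Choose a dyadic $s\in(\tau(J),2\tau(J)]$. No update of $i$ in $J$ has $\tau\ge s$. So on $\Omega_0$, fewer than $Q$ times $k\in J$ satisfy $\tau_i(r^{(k)})\ge s$. Delete from $J$ its last step and every step that leads to one of these times. At most $Q$ steps are deleted, and at most $Q$ windows remain. Fix one of them, and let $k_1$ be the time of its last state.

After each of its steps, $\|x''-x'\|_\infty<2\tau(J)$, so no entry in $S$ is about to be halved. Put $u:=\sum_{m\notin S}x_m$. By \eqref{eq:wta}, a step with $\tau\ge\varrho^{-3/2}$ decreases $u$ by at least $\tau/Q$. Any other step increases $u$ by at most $M\varrho^{-3/2}$. Therefore $\bar u^{(k)}:=u^{(k)}+(M+1)\varrho^{-3/2}(k_1-k)$ satisfies
\begin{equation}\label{eq:reservoir}
\bar u^{(k+1)}\le\bar u^{(k)}-\tau/Q\quad\text{at every step},\qquad 0\le u\le\bar u\le u+\varphi\le2 .
\end{equation}
A step that starts with $\bar u\le2\varphi$ has $\tau\le2Q\varphi$ and is not large. If $|S|=M$, then $u=0$ and only the deleted steps can be large. This proves the base case.

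\medskip\noindent\emph{Step 4: enlarging the dominant set.}
Let $|S|<M$. Cover $(2\varphi,2]$ by disjoint intervals whose endpoints have ratio $1+1/(10MQ)$. As $\log(1/\varphi)\le3\log R$, at most $2+60MQ\log R\le Q^2/4$ intervals are needed.

The steps that start with $\bar u>2\varphi$ in a given interval are consecutive. Remove the last of them. What remains, if nonempty, is a window $J'$ throughout which $\bar u$ stays in that interval. Let $w>2\varphi$ be its initial value. By \eqref{eq:reservoir}, the sum of $\tau$ over $J'$ is less than $w/(10M)$.

At the start of $J'$ we have $u\ge w/2$, so some $m\notin S$ has $x_m\ge w/(2M)$. Throughout $J'$ this entry exceeds $4w/(10M)>4\tau(J')$. Thus $S\cup\{m\}$ is dominant in $J'$. By induction, $J'$ has at most $\nu:=Q^{3(M-|S|)-2}$ large steps. The total for $J$ is at most $Q+Q\cdot(Q^2/4)(1+\nu)\le Q^3\nu$, as required.
\end{proof}

\subsection{Dispersion inside the groups}
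For an active window with partition $\cP=\cP(I)$, define
\begin{equation}\label{eq:V}
B(r):=\frac12\sum_{G\in\cP}\min_c\sum_{m\in G}N_m\|\mu_m-c\|^2,\qquad V:=B-U+3n^3 .
\end{equation}
Then $B+n^3\le V\le B+5n^3\le6n^3R^2$. The bias--variance identity gives $V=W_\cP-F+3n^3$, where
\begin{equation}\label{eq:WP}
W_\cP(r):=W(r)+B(r)=\frac12\sum_{G\in\cP}\min_c\sum_{m\in G}\Big(\sum_ir_{im}\|y_i-c\|^2+\lambda\|c\|^2\Big).
\end{equation}

\begin{Lemma}\label{lem:disp}
On $\Omega_0$, every active window $I$ satisfies $\sum_{k\in I}\min\{1,(a^{(k)})^2/V(r^{(k)})\}\le T_0$.
\end{Lemma}
\begin{proof}
Let $T=|I|$. Call a step \emph{irregular} if it is the first update of an observation in $I$, or if it updates a far observation and has size greater than $T^{-2}$. By Lemma~\ref{lem:far}, there are at most $n(1+Q^{3M-2})\le Q^{3M-1}$ irregular steps. We show that every other step $r\to r'$, of size $a$, satisfies
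\begin{equation}\label{eq:mono}
V'\ge(1-1/T)V+a^2/(4n).
\end{equation}

Suppose first that the updated observation $i$ is near, and let $G$ be the group of its initially closest mean. Every $m\notin G$ is remote for $i$. Let $c_m$ be the minimizer in \eqref{eq:WP}, at $r'$, for the group containing $m$, and let $c_G$ be the one for $G$. These points are also feasible at $r$. Using $\sum_mt_{im}=0$, we get
\[
W_\cP(r')-W_\cP(r)\ge\frac12\sum_mt_{im}\|y_i-c_m\|^2=\frac12\sum_{m\notin G}t_{im}\big(\|y_i-c_m\|^2-\|y_i-c_G\|^2\big).
\]
Each minimizer is a convex combination of the means of its group, so both distances in the $m$th term are at most $2Mb_{im}$. By \eqref{eq:remote}, $|t_{im}|\le e^{-b_{im}}$, with $b_{im}\ge T^8$. The right-hand side is therefore at least $-T^{-2}$. Lemma~\ref{lem:one}(b) now gives \eqref{eq:mono}.

Suppose next that $i$ is far, so that $a\le T^{-2}$. We have $N_m'\ge(1-a)N_m$ and $\sum_mN_m'\|\mu_m'-\mu_m\|^2\le a^2$. The triangle inequality gives $\sqrt{2B'}\ge(1-a)\sqrt{2B}-a$, and hence $B'\ge B-4aV$. The function $x\log x$ changes by at most $\sqrt a$ when $x\in[0,1]$ changes by at most $a$. It follows that
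\[
|U'-U|\le M\big(\sqrt a+a\log(2n)\big)\le2M/T\le V/(2T).
\]
This proves \eqref{eq:mono} in the second case.

By \eqref{eq:mono}, a regular step increases $\log V$ by at least $\min\{1,a^2/V\}/(8n)-2/T$. Moreover, $\log V$ always lies in $[0,Q/(32n)]$. Summing over $I$, the sum in the lemma is at most
\[
Q^{3M-1}+8n\Big(2+(1+Q^{3M-1})\frac Q{32n}\Big)\le Q^{3M}.\qedhere
\]
\end{proof}

\subsection{Refining the partition}
\begin{Lemma}\label{lem:refine}
On $\Omega_0$, let $I$ be an active window of length $T^{23}$ with $T\ge T_0$, and cut it into blocks of length $T$. All but a fraction $1/T$ of the blocks $J$ have the following property: either $\sigma(J)<1/Q$, or $\cP(J)$ has more groups than $\cP(I)$.
\end{Lemma}
\begin{proof}
Let $V$ be defined by $\cP(I)$. By Lemma~\ref{lem:disp}, at most $T^{21}$ steps of $I$ satisfy $(a^{(k)})^2>T^{-20}V(r^{(k)})$. There are $T^{22}$ blocks. Let $J$ be an active block containing no such step. At its longest step,
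\begin{equation}\label{eq:Vlow}
V\ge T^{20}\sigma(J)^2=T^2H(J)^2 .
\end{equation}
Means in different groups of $\cP(I)$ stay more than $3H(I)\ge4H(J)$ apart, so $\cP(J)$ refines $\cP(I)$. If the two partitions were equal, every group would have diameter at most $4MH(J)$ throughout $J$. This would give $V\le16nM^3H(J)^2+5n^3$, contradicting \eqref{eq:Vlow}.
\end{proof}

\subsection{End of the proof}
Cut $\{0,\dots,T_M-1\}$ into nested blocks of lengths $T_M,T_{M-1},\dots,T_0$. A step with $a^{(k)}\ge1/Q$ lies in $M+1$ nested active blocks. Their numbers of groups lie in $\{1,\dots,M\}$, so they cannot increase strictly $M$ times. The step therefore lies in an exceptional block of Lemma~\ref{lem:refine} at one of the $M$ levels. On $\Omega_0$, such steps form a fraction at most $M/Q$ of all steps. By \eqref{eq:good}, their expected fraction is at most $(M+1)/Q$.

This bound holds for every initial state. Cover the horizon by at most $2K_{\max}/T_M$ periods of length $T_M$ and apply the Markov property. We obtain $\PP(a^{(K)}\ge1/Q)\le2(M+1)/Q$. An observation maximizing $a_i(r^{(k)})$ is drawn with conditional probability at least $1/n$, so
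\[
\PP\big(\max_ia_i(r^{(K)})\ge1/Q\big)\le2n(M+1)/Q\le\epsilon .
\]
Outside this event, Lemma~\ref{lem:one}(c) gives $\|\nabla\Lb(\theta^{(K)})\|^2\le8n^3/Q^2\le\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:two}}
In this section, $X\lesssim Y$ means $X\le Cn^cY$ for absolute constants $C,c$. All stopping times are capped at $K_{\max}$.

Write $x_i=r_{i1}$, and define $B$ and $V$ by \eqref{eq:V} with the single group $\{1,2\}$. Then $W_\cP$ is constant, and the minimizer in \eqref{eq:WP} is the fixed vector $\bar y=\sum_iy_i/(n+2\lambda)$. It lies on the segment $[\mu_1,\mu_2]$. Put $\rho_i:=\|y_i-\bar y\|$. We have $\rho_i\le\max_m\ell_{im}$, $\|\mu_1-\mu_2\|\le2\max_m\ell_{im}$ and $\ell_{im}\le\rho_i+\sqrt{2B}$. Hence
\begin{equation}\label{eq:len}
\rho_i^2+V\lesssim1+\ell_{i1}^2+\ell_{i2}^2\lesssim\rho_i^2+V .
\end{equation}
By Lemma~\ref{lem:one}(b), $V$ is nondecreasing, and a step of size $a$ that changes $x_i$ by $t$ satisfies
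\begin{equation}\label{eq:t2}
t^2(\rho_i^2+V)\lesssim a^2\le4n(V'-V).
\end{equation}

\begin{Lemma}\label{lem:weights}
Fix $i$ and stopping times $k_0\le k_1$. Let $\Lambda\ge1$ be known at time $k_0$, with $\Lambda^2\le\rho_i^2+V(r^{(k_0)})$. The steps $k_0\le k<k_1$ can be given weights $w^{(k)}\in[0,1]$, known at time $k+1$, with two properties.
\begin{enumerate}
\item[(i)] Over any run of consecutive steps of total weight less than $1$, the oscillation of $x_i$ is $\lesssim1/\Lambda$.
\item[(ii)] Conditionally on the past at time $k_0$, $\EE\sum_kw^{(k)}\lesssim1+\Theta$, where $\Theta:=\EE\sum_k(x_i^{(k+1)}-x_i^{(k)})^2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By \eqref{eq:len}, we can choose $\eta=Cn^c/\Lambda$ such that either $\eta>1/(32n)$, or $\ell_{i1}^2+\ell_{i2}^2\ge4n/\eta^2$ from time $k_0$ on. In the first case $\Lambda\lesssim1$, and zero weights suffice.

Assume that $\eta\le1/(32n)$. Consider an update $x\to x'=x+t$ of $x=x_i$, and let $x''$ be the result of repeating it. By Lemma~\ref{lem:one}(d), the repetition moves $\log\frac x{1-x}$ in the direction of $t$ by some $z\ge|t|/\eta^2$.

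We use the following fact twice. If $f\ge0$ and the numbers $g^{(k)}\in[0,1]$ satisfy $g^{(k)}\le f(r^{(k+1)})$, then
\begin{equation}\label{eq:repeat}
\EE\sum_kg^{(k)}\le1+\EE\sum_kf(r^{(k)})=1+n\,\EE\sum_k\mathbf 1_{\{i_k=i\}}f(r^{(k)}).
\end{equation}
Interpolate each step linearly and let $u=\min\{x,1-x\}$. Along a step, $u$ first rises and then falls, and either phase may be absent. Let $s$ be the rise of $\max\{u,\eta\}$, and let $o$ be the fall of $\max\{u,2\eta\}$. Both are at most $|t|$. Put $w:=\min\{1,(s+o)/\eta\}$.

The projection of $x$ onto $[2\eta,1-2\eta]$ moves by at most $s+o$. A total weight below $1$ therefore forces an oscillation of at most $5\eta$, which proves (i).

\medskip\noindent\emph{Rises.} Let $X:=\EE\sum\min\{1,s/\eta\}$, which is finite. Suppose $s>0$ and $|t|\le1/4$. By symmetry, assume $t>0$, so that $\eta<x'\le3/4$. Then
\[
x''-x'=\frac{x'(1-x')(e^z-1)}{1+x'(e^z-1)}\ge\tfrac18\min\{1,x'z\}\ge\tfrac18\min\{1,s/\eta\}.
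\]
The variation of $\max\{u,\eta\}$ along this repetition obeys the same final bound. The total variation of $\max\{u,\eta\}$ along the actual path is at most $1+2\sum s$. Applying \eqref{eq:repeat}, and counting the steps with $|t|>1/4$ separately, gives
\[
X\le16\Theta+1+8n\Big(1+2\,\EE\sum s\Big).
\]
Since $\eta\le1/(32n)$, we have $s\le\min\{1,s/\eta\}/(32n)+32nt^2$. Substituting and absorbing $X/2$ gives $X\lesssim1+\Theta$.

\medskip\noindent\emph{Falls.} Let $\psi:=1-\eta/\max\{u,\eta\}\in[0,1]$. Its rise in a step is at most $\min\{1,s/\eta\}$, so its expected total fall is at most $1+X$. Suppose $o>0$. By symmetry, assume $t<0$ and $x'<1/2$.

If $x'<3\eta/2$, the step itself makes $\psi$ fall by at least $1/6$. Otherwise $\psi\ge1/3$ at $x'$, and
\[
1/x''-1=(1/x'-1)e^z\ge1/x'-1+z.
\]
The repetition would then make $\psi$ fall by at least $\min\{1/3,o/\eta\}$. By \eqref{eq:repeat}, $\EE\sum\min\{1,o/\eta\}\le1+(3n+6)(1+X)$. This proves (ii).
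\end{proof}

Divide the run into \emph{stages}. A stage starting with $V=v$ ends at the first state with $V\ge\Gamma v$, where $\Gamma=Cn^c$ is chosen next.

\paragraph{The number of stages}
For each $i$, apply Lemma~\ref{lem:weights} with $\Lambda=\max\{1,\rho_i\}$, from time $0$ until the first time that $V\ge\rho_i^2$. Summing \eqref{eq:t2} over all these steps but the last gives $\Theta\lesssim1$. The expected sum of all the weights is therefore $\lesssim1$.

Consider a completed stage in which $V$ goes from $v$ to $v'$. Suppose that no $\rho_i^2$ lies in $(v,v']$ and that the total weight of the stage is less than $1$. For each $i$, either $\rho_i^2\le v$ or part (i) of the lemma applies. In both cases, $\rho_i$ times the net change of $x_i$ is $\lesssim\sqrt v$ in absolute value. Now
\[
N_m(\mu_m-\bar y)=\sum_ir_{im}(y_i-\bar y)-\lambda\bar y,\qquad B=\frac12\sum_mN_m\|\mu_m-\bar y\|^2 .
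\]
It follows that $v'\lesssim v$, with a factor that does not depend on $\Gamma$. Choose $\Gamma$ larger than this factor, so that no such stage exists. Each $\rho_i^2$ lies in at most one of the intervals $(v,v']$. The expected number of stages is thus $\lesssim1$.

\paragraph{One stage}
Condition on the start of a stage, where $V=v$. Apply Lemma~\ref{lem:weights} afresh on this stage, for each $i$, with $\Lambda_i^2=\rho_i^2+v$. Again \eqref{eq:t2} gives $\Theta\lesssim1$. Cut the stage into \emph{pieces}, ending a piece as soon as its total weight reaches $1$. The expected number of pieces is $\lesssim1$.

Fix a piece and discard its last step. Over what remains, $x_i$ oscillates by $\lesssim1/\Lambda_i$, and $\ell_{im}\lesssim\Lambda_i$ by \eqref{eq:len}. By \eqref{eq:shift}, the means oscillate by $\lesssim1$. Hence
\[
h_i:=\log(\omega_1/\omega_2)+\tfrac12(\ell_{i2}^2-\ell_{i1}^2)
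\]
oscillates by $\lesssim\Lambda_i$.

Let $k\le k'$ be two times in this range such that every observation has been updated in the piece before time $k$. With $\phi(x)=x\log x+(1-x)\log(1-x)$, the free energy $F(r,\theta)$ equals $\sum_i(\phi(x_i)-x_ih_i)$ plus a function of $\theta$. Also, $\phi'(x_i^{(k)})$ is the value of $h_i$ at the last update of $i$. By convexity of $\phi$,
\begin{align*}
F(r^{(k)})-F(r^{(k')})&\le F(r^{(k)},\theta^{(k')})-F(r^{(k')},\theta^{(k')})\\
&\le\sum_i\big(x_i^{(k')}-x_i^{(k)}\big)\big(h_i^{(k')}-\phi'(x_i^{(k)})\big)\lesssim1 .
\end{align*}
By Lemma~\ref{lem:one}(b), the squared step sizes between $k$ and $k'$ sum to $\lesssim1$. The expected time needed to draw every observation is at most $n^2$. Given its start, a piece therefore contributes $\lesssim1$ in expectation to $\sum_k\min\{1,(a^{(k)})^2\}$.

Pieces and stages start at stopping times, so summing over them gives $\EE\sum_{k<K_{\max}}\min\{1,(a^{(k)})^2\}\lesssim1$. Finally, Lemma~\ref{lem:one}(c) and uniform sampling give
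\[
\EE\min\{1,\|\nabla\Lb(\theta^{(k)})\|^2\}\le8n^4\,\EE\min\{1,(a^{(k)})^2\}.
\]
Averaging over $k<K_{\max}$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:batch}}
Let $d=n/2=2bL+1$. We construct a matrix $G\succeq I$ for which the map $\xi\mapsto\mathrm{sign}(G\xi)$ has a long trajectory. We then realize this map by bEM.

\paragraph{The matrix}
Write $v\in\mathbb R^d$ as $(v^0,v^1,\dots,v^L)$, with $v^0\in\mathbb R$ and \emph{levels} $v^h\in\mathbb R^{2b}$. For $u\in\mathbb R^{2b}$ put
\[
\mathsf p(u)=\sum_{j=1}^b(-1)^{j-1}u_{2j-1},\qquad \mathsf q(u)=\sum_{j=1}^b(-1)^{j-1}u_{2j},\qquad \mathsf e(u)=u_1+5\sum_{j=1}^{2b}u_j,
\]
and let $\mathsf p(v^0)=v^0$. Let $w_h=L(150b)^{L+1-h}$. Let $c^h_j=5$ if $j$ is even and $h<L$, and $c_j^h=4$ otherwise. Define the symmetric matrix $G$ by
\begin{align*}
v^\top Gv={}&w_0(v^0)^2+\sum_{h=1}^Lw_h\Big[\sum_{j}c_j^h(v_j^h)^2+2\sum_{j<2b}v_j^hv_{j+1}^h+(v_{2b}^h)^2\Big]\\
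&+\sum_{h=1}^Lw_h\Big[2\,\mathsf p(v^{h-1})\,\mathsf e(v^h)+64b\,\mathsf p(v^{h-1})^2\Big]+\sum_{h=1}^{L-1}2h\,\mathsf q(v^h)\,v_{2b}^{h+1}.
\end{align*}
The first bracket is at least $2\|v^h\|^2$. The second is at least $-\mathsf e(v^h)^2/(64b)\ge-\|v^h\|^2$. The last sum is at least $-L(b+1)\|v\|^2$. Since $w_h\ge150bL$, we get $G\succeq I$. The diagonal entries are at most $2w_0$, so all entries are at most $2w_0$ in absolute value.

\paragraph{The trajectory}
Call $\xi\in\{\pm1\}^d$ \emph{admissible} if $\xi^0=1$ and the following two conditions hold.
\begin{itemize}
\item For each level $h$ there is $J_h\in\{0,\dots,2b\}$ such that the first $J_h$ entries of $\xi^h$ equal $s_h:=\mathsf p(\xi^{h-1})$ and the others equal $-s_h$.
\item Some level has $J_h<2b$. If $h^*$ is the largest such level, then $J_h$ is odd for all $h<h^*$.
\end{itemize}
Since $b$ is odd, an admissible vector satisfies $\mathsf p(\xi^h)=(-1)^{\lceil J_h/2\rceil-1}s_h$ and $|\mathsf q(\xi^h)|=1$.

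We claim that all entries of $G\xi$ have absolute value at least $1$, and that $\mathrm{sign}(G\xi)$ differs from $\xi$ exactly in entry $J_{h^*}+1$ of level $h^*$. The entry of $G\xi$ corresponding to $\xi^0$ is at least $w_0/2$. With the conventions $\xi^h_0=s_h$ and $\xi^h_{2b+1}=\xi^h_{2b}$, the others are
\[
(G\xi)^h_j=w_h\big(c_j^h\xi_j^h+\xi_{j-1}^h+\xi_{j+1}^h+5s_h\big)+e_1+e_2 .
\]
Here $e_1$ comes from the second bracket of level $h+1$. It vanishes for even $j$, and $|e_1|\le75b\,w_{h+1}=w_h/2$. The term $e_2$ comes from the last sum, and $|e_2|\le2L$. Multiplying by $s_h$ leaves four cases.
\begin{itemize}
\item If $j\le J_h$, the main term is at least $7w_h$, and the entry keeps its sign.
\item If $j>J_h+1$, the main term is at most $-w_h$, and the entry keeps its sign.
\item If $j=J_h+1$ and $c_j^h=4$, the main term is $w_h$, and the entry flips. This case requires $h=h^*$.
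\item If $j=J_h+1$ and $c_j^h=5$, the main term and $e_1$ vanish. Up to a term of size at most $h-1$, we have $s_he_2=h\,s_{h+1}\xi_{2b}^{h+1}$. So the entry flips exactly when $J_{h+1}=2b$, that is, when $h=h^*$.
\end{itemize}
This proves the claim.

If the flipped entry has odd index and $h^*<L$, then $s_{h^*+1}$ changes sign and $J_{h^*+1}$ is reset to $0$. Otherwise only $J_{h^*}$ changes. In both cases the new vector is admissible, unless all $J_h$ equal $2b$.

Start with $\xi^0=1$ and all other entries equal to $-1$. Then $J_1=0$ and $J_h=2b$ for $h>1$. Each complete run of a level $h<L$ triggers $b$ complete runs of level $h+1$. The trajectory $\xi^{(0)},\xi^{(1)},\dots$ therefore makes at least $b^L$ flips.

\paragraph{The data}
Let $\beta:=4n+\log(8dw_0)$, which is ${\cal O}(n)$. Choose $y_1,\dots,y_d\in\mathbb R^d$ with Gram matrix $(d+\lambda)\beta G$, and take the observations $\pm y_1,\dots,\pm y_d$. Then $w_0\le R^2\le4n\beta w_0$, which gives the stated bounds on $R$.

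By symmetry, bEM preserves the conditions $\omega_1=\omega_2$ and $\mu_2=-\mu_1$. Writing $\mu_1^{(k)}=(d+\lambda)^{-1}\sum_jv_j^{(k)}y_j$, its iteration takes the familiar form (see \cite{dtz})
\[
v^{(k+1)}=\tanh(\beta Gv^{(k)}).
\]
Initialize with $v^{(0)}=\xi^{(0)}$. Since $\Lb\ge0$ and $\|\mu_1^{(0)}\|\le R$, we have $\Delta\le3R^2+2$.

Suppose that $k<b^L$ and $\|v^{(k)}-\xi^{(k)}\|_\infty\le2e^{-\beta}$. Then $\|G(v^{(k)}-\xi^{(k)})\|_\infty\le4dw_0e^{-\beta}\le1/2$. By the claim,
\[
\|v^{(k+1)}-\xi^{(k+1)}\|_\infty\le1-\tanh(\beta/2)\le2e^{-\beta}.
\]
By induction, $\|v^{(k+1)}-v^{(k)}\|\ge1$ for all $k<b^L$. Since $G\succeq I$,
\[
\|\mu_1^{(k+1)}-\mu_1^{(k)}\|^2\ge\frac\beta{d+\lambda}\ge2 .
\]
Finally, $\partial_{\mu_1}\Lb(\theta^{(k)})=\frac{d+\lambda}n(\mu_1^{(k)}-\mu_1^{(k+1)})$, whose squared norm is at least $\beta(d+\lambda)/n^2\ge2$. \qed

\end{document}
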